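# Positive Definiteness of Alignment Kernels Based on Averaging over Traces

Claude

*Autonomous unpublished manuscript*

**SUMMARY** An alignment kernel adds up the exponentiated costs of all alignments between two strings, trees or graphs. Shin proved that it is positive definite whenever the kernel on labels is positive definite and the trace mappings are transitive. His proof transforms the kernel and then reduces it, by a combinatorial device, to the mapping kernel theorem. This paper gives a direct proof under the same hypotheses. We group the traces by their domains and average over each group. The quadratic form of the kernel then splits into pieces that are nonnegative by Schur's product theorem. The same computation writes the form as an explicit sum of squares.

**key words:** edit distance, alignment kernel, positive definiteness, trace mapping

## 1. Introduction

A kernel is an inner product of feature vectors exactly when it is positive definite. One of the oldest tools for verifying this property is due to Schur, and it is the only outside result that we use.

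**Theorem 1** ([1]): The entrywise product of finitely many real positive semidefinite matrices of the same size is positive semidefinite.

An edit distance $d$ does not supply such kernels directly. Already for Levenshtein distance, $e^{-\lambda d}$ can fail to be positive definite ([2]). A remedy, used for protein sequences ([3]) and time series ([4]), is to sum over all alignments instead of selecting the best one. Shin ([5]) carried this out for general edit distances. His main theorem, Theorem 4 of [5], says that the sum is positive definite if the kernel on labels is positive definite and the traces of edit paths are closed under composition.

The proof in [5] rests on the mapping kernel theorem of Shin and Kuboyama ([6]), which extends Haussler's theorem on convolution kernels ([7]). These theorems concern sums over pairs of parts, whereas an alignment kernel is a sum over mappings, and two parts may be related by many mappings. An encoding is therefore needed, and [5] leaves it to the reader. For the related subgraph matching kernel, Kriege and Mutzel ([8]) encode each part by listing it in all possible orders.

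We work with the mappings themselves. To see the idea, consider the following alignment, where $\bullet$ marks a gap.

$$
\begin{matrix} c&a&r&t\\ c&u&\bullet&t \end{matrix}
$$

Take any string of three letters, say *dog*. Let $\sigma$ send its positions to the letters *c*, *a*, *t* of *cart*, and let $\rho$ send them to the letters of *cut*. The trace of the alignment is $\rho\sigma^{-1}$. Its deletions depend only on $\sigma$, its insertions depend only on $\rho$, and its substitutions are indexed by the positions of *dog*. This index set stays fixed as $\sigma$ and $\rho$ vary, so Theorem 1 applies. It remains to count each trace once, and averaging does this.

Such averaging is well known for groups. It underlies invariant kernels ([9]), and Cuturi uses it for sums over permutations ([10], Lemma 4). Matrices of the form $[f(\rho\sigma^{-1})]$ are also standard, since they define positive definite functions on groupoids ([11]). We claim neither idea as new. The contribution of this paper is the observation that, applied to traces, they prove Shin's theorem in full, with no encoding and no theory of mapping or convolution kernels. Sections 2 and 3 set up the objects, and Sect. 4.2 contains the proof.

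## 2. Notations

Graphs are finite and undirected, and parallel edges are allowed. The *elements* of a graph $x$ are its vertices and edges, and $U_x$ is the set of them. Each element has a label in an alphabet $\Sigma$, which contains a null label $\bullet$. We fix a set $\mathcal W$ of graphs whose labels lie in $\Sigma_0=\Sigma\setminus\{\bullet\}$. Its members may carry further structure, such as an order.

We also fix a symmetric cost function $\gamma:\Sigma\times\Sigma\to\mathbb R$ and a number $\lambda>0$, and put $k=e^{-\lambda\gamma}$. As an argument of a function on labels, an element stands for its label. Empty products equal $1$.

A real kernel $K$ is *positive definite* if it is symmetric and $\sum_{x,y\in X}c_xc_yK(x,y)\ge0$ for every finite subset $X$ of its domain and all real $c_x$.

A *partial matching* $\tau$ from $x$ to $y$ is a bijection from a set $\operatorname{Dom}\tau\subseteq U_x$ onto a set $\operatorname{Im}\tau\subseteq U_y$ that sends vertices to vertices and edges to edges. If $\tau$ is defined on an edge $e$, it must send the ends of $e$ to the ends of $\tau(e)$. The *source* $x$ and the *target* $y$ are part of the data of $\tau$, even when $\tau$ is empty. We write $\tau'\tau$ for $\tau'\circ\tau$.

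## 3. Alignment Graphs

This section recalls the objects of [5] and expresses the weight of an alignment graph through its trace.

### 3.1 Trace Mappings

The *trace* of an edit path from $x$ to $y$ is the partial matching that records its substitutions. The remaining elements of $x$ are deleted, and those of $y$ are inserted. An edit distance thus specifies a set $\mathcal T_{x,y}$ of traces for each pair $x,y\in\mathcal W$. Running an edit path backwards inverts its trace, so

$$
\tau\in\mathcal T_{x,y}\ \Longrightarrow\ \tau^{-1}\in\mathcal T_{y,x}. \tag{1}
$$

The proof in [5] needs (1) as well, because this symmetry is a hypothesis of the mapping kernel theorem. We use nothing else about edit paths. From now on, $\mathcal T=\{\mathcal T_{x,y}\}$ is any family of sets of partial matchings that satisfies (1).

### 3.2 From Alignment Graphs to Traces

**Definition 1** ([5]): Let $\bar x$ and $\bar y$ be graphs obtained from $x$ and $y$ by adding elements labeled $\bullet$. An *alignment graph* from $x$ to $y$ is an isomorphism $\iota:\bar x\to\bar y$ of the underlying unlabeled graphs with the following properties.

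1. No added element is sent to an added element.
2. The *trace* of $\iota$, that is, its restriction to $U_x\cap\iota^{-1}(U_y)$, belongs to $\mathcal T_{x,y}$.

Alignment graphs that differ only by a renaming of the added elements are identified, and $\mathcal A_{x,y}$ denotes the resulting set.

**Lemma 1:** Each $\tau\in\mathcal T_{x,y}$ is the trace of exactly one $\iota\in\mathcal A_{x,y}$. For this $\iota$, the product $\prod_{a\in U_{\bar x}}k(a,\iota(a))$ equals

$$
w(\tau)=\prod_{a\in U_x\setminus\operatorname{Dom}\tau}k(a,\bullet)\ \prod_{a\in\operatorname{Dom}\tau}k(a,\tau(a))\ \prod_{b\in U_y\setminus\operatorname{Im}\tau}k(\bullet,b). \tag{2}
$$

**Proof.** Glue disjoint copies of $x$ and $y$ by identifying each $a\in\operatorname{Dom}\tau$ with $\tau(a)$. The result is a graph, because $\tau$ respects the ends of edges. Label it once as in $x$ and once as in $y$, with $\bullet$ elsewhere. The identity map between the two labeled copies is an alignment graph with trace $\tau$.

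Conversely, let $\iota$ have trace $\tau$, and identify $\bar x$ with $\bar y$ through $\iota$. By property 1, this graph is the union of $x$ and $y$, and they overlap exactly along $\tau$. Hence it is the glued graph. Its elements lie in $x$ only, in both graphs, or in $y$ only, which gives the three products in (2). □

## 4. Alignment Kernels

### 4.1 Definitions and Main Theorem

**Definition 2** ([5]): The *alignment kernel* on $\mathcal W$ is

$$
K(x,y)=\sum_{\iota\in\mathcal A_{x,y}}\ \prod_{a\in U_{\bar x}}e^{-\lambda\gamma(a,\iota(a))}.
$$

**Definition 3** ([5]): $\mathcal T$ is *transitive* if $\tau'\tau\in\mathcal T_{x,z}$ whenever $\tau\in\mathcal T_{x,y}$, $\tau'\in\mathcal T_{y,z}$ and $\operatorname{Im}\tau=\operatorname{Dom}\tau'$.

**Theorem 2** ([5], Theorem 4): If $e^{-\lambda\gamma}$ is positive definite on $\Sigma_0$ and $\mathcal T$ is transitive, then $K$ is positive definite.

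The hypothesis on labels does not involve $\bullet$, so the costs of deletions are arbitrary. The sets $\mathcal W$ and $\Sigma$ may be infinite, and $\gamma$ need not satisfy the triangle inequality.

### 4.2 Proof of Theorem 2

By Lemma 1, $K(x,y)=\sum_{\tau\in\mathcal T_{x,y}}w(\tau)$. This is symmetric by (1), since $w(\tau^{-1})=w(\tau)$.

Fix a finite $X\subseteq\mathcal W$ and real numbers $c_x$. Let $T$ be the finite set of all traces between members of $X$, and put $f(\tau)=c_xc_yw(\tau)$ for $\tau\in\mathcal T_{x,y}$. We must show that $\sum_{\tau\in T}f(\tau)\ge0$.

Partition $T$ into *fans*, placing two traces in the same fan when they have the same source and the same domain. Let $[\sigma]$ be the fan of $\sigma$. By (1) and transitivity, $\rho\mapsto\rho\sigma^{-1}$ is a bijection from $[\sigma]$ onto $[\sigma^{-1}]$, with inverse $\tau\mapsto\tau\sigma$. Therefore

$$
\sum_{\tau\in T}f(\tau)
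=\sum_{\sigma\in T}\ \operatorname*{mean}_{\tau\in[\sigma^{-1}]}f(\tau)
=\sum_{\sigma\in T}\ \operatorname*{mean}_{\rho\in[\sigma]}f(\rho\sigma^{-1})
=\sum_{\text{fans }F}\frac1{|F|}\sum_{\sigma,\rho\in F}f(\rho\sigma^{-1}). \tag{3}
$$

The first equality holds because $\sigma^{-1}$ runs through $T$, so that the mean over each fan $F$ is counted $|F|$ times.

Now let $F$ be a fan with domain $A$. For $\sigma\in F$ with target $x$, put $g(\sigma)=c_x\prod_{b\in U_x\setminus\operatorname{Im}\sigma}k(b,\bullet)$. For $\sigma,\rho\in F$, the trace $\rho\sigma^{-1}$ maps $\operatorname{Im}\sigma$ onto $\operatorname{Im}\rho$ by $\sigma(a)\mapsto\rho(a)$. Hence (2) gives

$$
\sum_{\sigma,\rho\in F}f(\rho\sigma^{-1})=\sum_{\sigma,\rho\in F}g(\sigma)g(\rho)\prod_{a\in A}k(\sigma(a),\rho(a)). \tag{4}
$$

For each $a\in A$, the matrix $[k(\sigma(a),\rho(a))]_{\sigma,\rho\in F}$ is positive semidefinite by hypothesis. By Theorem 1, so is the entrywise product of these matrices (the all-ones matrix if $A=\emptyset$). Thus (4) is nonnegative, and so is (3). □

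### 4.3 A Sum of Squares

One more line removes even the appeal to Theorem 1. Only finitely many labels occur in $X$, and on them we can factor $k(s,t)=\sum_{i=1}^r\phi_i(s)\phi_i(t)$ with real $\phi_i$. Write $A_F$ for the domain of a fan $F$. Expanding the product in (4) turns (3) into

$$
\sum_{x,y\in X}c_xc_yK(x,y)=\sum_{F}\frac1{|F|}\sum_{i:A_F\to\{1,\dots,r\}}\Bigl(\sum_{\sigma\in F}g(\sigma)\prod_{a\in A_F}\phi_{i(a)}(\sigma(a))\Bigr)^2 .
$$

### 4.4 Examples

(a) *Levenshtein distance.* The traces are the order-preserving bijections between sets of positions. Suppose that there are $N$ ways to choose a string of $X$ together with $n$ of its positions. Then there are $N$ fans with domains of size $n$, each has $N$ members, and all give the same value in (4). So (3) has one nonnegative term for each length $n$, which compares all subsequences of that length.

(b) *Permanents.* Let $\mathcal W$ consist of edgeless graphs on $n$ vertices, and let the traces be all bijections between the full vertex sets. Then $K(x,y)$ is the permanent of $[k(a,b)]_{a\in U_x,\,b\in U_y}$. There are $|X|$ fans, each of size $|X|\,n!$, and (3) reduces to the symmetrization used in [10].

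(c) *Property (1) cannot be dropped.* Let $x$ and $y$ be two one-vertex graphs with the same label $s$. Admit every partial matching except the nonempty one from $y$ to $x$. This family is closed under composition, but $K(x,y)-K(y,x)=k(s,s)>0$. Thus $K$ is not even symmetric.

### 4.5 Comparison with Earlier Arguments

After passing from alignment graphs to traces, the proof in [5] has three stages. It factors out the costs of deletions and insertions, encodes the remaining sum as a mapping kernel, and invokes the theorem of [6]. Section 4.2 uses none of these stages. In fact, the part of that theorem needed in [5] follows from (3), as the Appendix shows.

One can also shorten the proof in [5] by combining other published tools. The shortest such route known to us is the following.

1. Pass to an auxiliary domain of ordered tuples of elements, and represent each trace of size $n$ by $n!$ pairs of tuples, as in [8].
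2. Verify that being related by a trace is a symmetric and transitive relation on tuples.
3. Show that the indicator of such a relation is positive definite (see [12], Sect. 4.1).
4. Build a kernel on tuples from the labels, the gap factors and the correction $1/n!$, and multiply it by the indicator, using Theorem 1.
5. Sum over tuples by the theorem on convolution kernels ([7]).

Our proof keeps the product over labels from step 4 and replaces the rest by the single bijection $\rho\mapsto\rho\sigma^{-1}$. That product cannot be avoided. For strings of a fixed length with substitutions only, $K(x,y)=\prod_ik(x_i,y_i)$, and Theorem 2 is itself an instance of Theorem 1.

## 5. Conclusions

We have proved Shin's criterion for alignment kernels in two steps. Transitivity lets us rewrite the quadratic form as a weighted sum over fans. Within a fan, the substitutions share one index set, so Schur's theorem gives nonnegativity. The argument treats strings, trees and graphs alike, and needs no special handling of symmetries of the matched parts.

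## Appendix: Mapping Kernels

The following result is not used above. We include it to show that the same averaging also proves the implication on which [5] relies.

**Theorem 3** ([6]): Let $\kappa$ be a positive definite kernel on a set $P$, and let $M_{x,y}\subseteq P\times P$ be finite for all $x,y\in\mathcal W$. Suppose that $(p,q)\in M_{x,y}$ implies $(q,p)\in M_{y,x}$, and that $(p,q)\in M_{x,y}$ and $(q,u)\in M_{y,z}$ imply $(p,u)\in M_{x,z}$. Then $\sum_{(p,q)\in M_{x,y}}\kappa(p,q)$ is a positive definite kernel on $\mathcal W$.

**Proof.** Symmetry is clear. Fix $X$ and $c_x$ as in Sect. 4.2. Let $T$ contain one arrow $(x,p)\to(y,q)$ for each $x,y\in X$ and $(p,q)\in M_{x,y}$, and give this arrow the value $f=c_xc_y\kappa(p,q)$. By hypothesis, arrows can be reversed and composed. Hence (3) holds, with a fan now consisting of the arrows that leave a common pair. If the arrows of a fan end at the pairs $(x_j,p_j)$, its inner sum in (3) is $\sum_{j,l}c_{x_j}c_{x_l}\kappa(p_j,p_l)\ge0$. □
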